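# Maximum Weight Matching on Graphs with Real Weights in Expected Time Õ(mn^{7/8})

Claude

*Autonomous unpublished manuscript*

## Abstract

For a graph with n vertices, m edges and arbitrary real weights, the fastest implementation of Edmonds' algorithm finds a maximum weight matching in time O(mn + n² log n). We give a randomized algorithm with expected time Õ(mn^{7/8}), where Õ hides a power of log n. This is faster by a polynomial factor at every density, and it is subquadratic on sparse graphs. The answer is always exact. The algorithm is strongly polynomial: weights are only added, subtracted, halved and compared.

**1. Introduction.** Edmonds [6] showed that a maximum weight matching can be found in polynomial time. Gabow [10] and Lawler [17] reduced the time to O(n³), Galil, Micali and Gabow [13] to O(mn log n), and Gabow [11], in 1990, to O(mn + n² log n). These bounds hold for real weights. Each comes from about n searches of the whole graph, so better data structures for a single search cannot remove the term mn.

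Faster methods are known when the weights are restricted. Integers of magnitude W can be handled in time Õ(m√n log W) by scaling [12,5], and an almost linear bound for unit weights has recently been announced [21]. For real weights we know of no published bound below mn. The analogous barrier for directed shortest paths was broken by Fineman [7], and that problem now takes almost linear time [14]. Fischer, Polak and Schmidt [8] reduce real weights to integers for all-pairs shortest paths. We do not use the methods of [7,8,14,21].

**Theorem 1:** Consider a simple graph with n vertices, m edges, no isolated vertex, and real edge weights. A maximum weight matching, or a minimum weight perfect matching if one exists, can be found in expected time Õ(mn^{7/8}). Each addition, subtraction, halving or comparison of reals counts as one step. The algorithm is randomized but never errs.

The starting point is an observation in Section 8 of [10]: a difference of two vertex duals is a difference of two matching weights. We compute such matching weights recursively, and recover blossoms from them when needed.

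As in Tardos' method for flows [22], a sufficiently accurate solution shows that certain edges can be discarded and certain blossoms shrunk. The difficulty is that one run of a scaling algorithm may discard only one edge. We give a way to skip ahead to an accuracy at which much progress is made. Alternating sums along random paths estimate the duals of most vertices. Searches that stop at random, after exploring a small region, correct the others.

Several ingredients come from earlier work. Recovering blossoms from matching weights is due to Cygan, Gabow and Sankowski [4]. Restoring separator vertices by one search each is due to Lipton and Tarjan [19]. We also use region growing [18], the cut-matching game [16], and the capacity doubling of Bernstein, Probst Gutenberg and Saranurak [2]. Stopping a search at a random vertex was used for local cut detection by Forster et al. [9].

Sections 2 and 3 collect the tools, and Section 4 outlines the algorithm. Sections 5 and 6 describe the estimates and the local searches. Section 7 proves that they reach the required accuracy. Section 8 bounds the time.

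**2. Preliminaries.** This section fixes notation and states the results we use that do not involve costs.

A vertex is *free* if it is not matched. For a vertex set B, δ(B) is the set of edges with exactly one end in B. A function on vertices or edges is extended to sets by summation. Graphs arising within the algorithm may have parallel edges.

We use four known results.

(A) A maximum cardinality matching can be found in time O(m√n) [20].

(B) A vertex cover whose weight is at most twice the minimum can be found in linear time [1].

(C) With polynomially bounded integer capacities, a maximum flow can be found in time m^{1+o(1)} [3]. A fractional flow can be rounded at random to an integral flow in time Õ(m). The flow on each arc, and the total value, are rounded up or down and keep their expectations [15].

(D) *The cut-matching game* [16]. Let N′ terminals be given, N′ even. In each of T = O(log² N′) steps, a randomized procedure spends time Õ(N′) and bisects the terminals. An adversary then pairs the two halves in any way. Consider the walk that, in step j = 1,…,T, stays where it is or crosses its pair in the jth pairing, each with probability 1/2. With probability at least 9/10 the pairings *mix*: from every start, the walk ends at every terminal with probability at least 1/(2N′).

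We solve minimum cost perfect matching, with costs w. Maximum weight matching reduces to this problem: negate the weights, take two copies of the graph, and join the two copies of each vertex at cost 0. By (A) we may assume a perfect matching exists.

We may also assume every degree is at most d = O(m/n). To arrange this, replace a vertex of large degree by a path v₁,x₁,v₂,…,x_{j−1},v_j of edges of cost 0, and distribute its edges among the v_i. A perfect matching matches exactly one v_i outside the path. This changes n and m by constant factors.

From now on n and m refer to this graph, even within recursive calls. We assume n exceeds a suitable constant, and we use the same number T = O(log² n) of steps in every game. The parameters are

h = ⌈n^{1/8}⌉, ν = ⌈n^{3/4}⌉, ν′ = 61νT, L = ⌈log₂(2nm)⌉, Δ = ⌈3h ln n⌉.

Every graph in which we seek a matching has at most n+1 vertices and O(m) edges.

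**3. Weighted Matching.** This section recalls Edmonds' method and derives three operations on its solutions.

A single vertex is a *blossom*. A *proper blossom* is the union of an odd number, at least three, of disjoint smaller blossoms, together with a cycle of edges through them. For each vertex v of a blossom B, the cycle edges at all levels of B contain a *standard matching* of B−v. It has (|A|−1)/2 edges in each blossom A ⊆ B.

*Definition 1:* A *structure* for costs w consists of a nested family of blossoms, including all single vertices, a number z(B) for each blossom, and a matching M. The *slack* of an edge e is

s(e) = w(e) − Σ_{B: e∈δ(B)} z(B).

We require the following.

(i) All slacks are nonnegative, and z(B) ≥ 0 for proper B.

(ii) Matched edges and cycle edges are *tight*, that is, have slack 0.

(iii) The edges of M within each blossom form a standard matching.

Put Y(v) = Σ_{B∋v} z(B) and Λ = Σ_B z(B). Any matching M′, with free vertices F′, satisfies

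w(M′) + Y(F′) = Λ + ex(M′),  (1)

where its *excess* is

ex(M′) = s(M′) + Σ_{B proper} z(B)(|M′∩δ(B)| + |F′∩B| − 1).

Every term of the excess is nonnegative, and ex(M) = 0. A new vertex can be added to a structure as a free vertex, by giving it a sufficiently negative z.

A graph G is *critical* if G−v has a perfect matching for every v. The least cost of such a matching is the *marginal* μ(v). A structure is *complete* if the whole vertex set is a blossom, with z = 0. In that case any vertex can be made the only free vertex, so (1) gives

μ(v) = Λ − Y(v).  (2)

We use the following standard properties of Edmonds' search from one free root [6,13,11].

(S1) The search ends by augmenting if the graph has a perfect matching, or if the graph is critical and several vertices are free. If the graph is critical and only the root is free, it ends with a complete structure.

(S2) The search can be stopped at any moment. Any outer vertex can then be made free in place of the root. Duals and blossoms change only on vertices that have entered the search tree. No other free vertex enters the tree.

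(S3) The search takes time Õ(1) for each edge incident to a vertex that enters the tree or lies in a proper blossom. Other vertices are initialized when first seen. In particular, a search takes time Õ(m).

We also use scaling [12,5]. Suppose the costs are integers of magnitude at most W and a perfect matching exists. In time Õ(m√n log(2W)), scaling finds a perfect matching, blossoms and duals that satisfy Definition 1, except for an error O(1) in the condition on each edge. Changing each cost by O(1) makes this an exact structure.

**Lemma 1** (see [4])**:** Given the marginals of a critical graph, a complete structure can be found in time Õ(m√n).

*Proof:* A complete structure exists by (S1). For a proper blossom B let its depth be D(B) = Σ_{A⊇B} z(A). Let D(uv) be the depth of the smallest blossom containing edge uv. By (2),

π(uv) := w(uv) + μ(u) + μ(v) = s(uv) + 2Λ − 2D(uv).

Fix t ≥ 0. An edge with π ≤ 2Λ−2t lies in a proper blossom of depth at least t. The cycle edges within such a blossom connect it and satisfy π ≤ 2Λ−2t. So the nontrivial components formed by these edges are the maximal proper blossoms of depth at least t.

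Merging components in order of π therefore gives Λ, the proper blossoms with z > 0, and their duals. Equation (2) gives the duals of single vertices.

Within each of these blossoms, and within the whole graph, shrink the maximal smaller ones. The tight edges form a critical graph. Result (A) and one unweighted search supply its cycles. These graphs are edge-disjoint, so the time bound follows. QED.

*Definition 2:* An *η-structure* for a critical graph is a complete structure for costs w̃, together with a number η such that |w̃(e)−w(e)| ≤ η for all e. An edge is *dead* if its slack exceeds nη. A proper blossom is *heavy* if its dual exceeds nη.

**Lemma 2** (refining)**:** From an η-structure with η > 0, and for any b = O(log² n), an (η/2^b)-structure can be found in time Õ(m√n).

*Proof:* Let s°(e) = min(s(e), 3nη) and z°(B) = min(z(B), 3nη). Let ex° be the excess computed from s° and z°. Define

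c(e) = w(e) − w̃(e) + s°(e) + Σ_{B proper, e∈δ(B)} z°(B).

These costs have magnitude O(n²η). Round them to multiples of η/2^{b+O(1)}, using binary search. Apply scaling to the graph minus one vertex, add that vertex, and do one search. This gives the marginals for some costs c+r, with |r(e)| ≤ η/2^b.

Put g = w+r−w̃. For a matching M′ that misses only v,

(c+r)(M′) = g(M′) + ex°(M′) + Σ_{B proper, v∉B} z°(B),

(w+r)(M′) = g(M′) + ex(M′) + Λ − Y(v).

Always |g(M′)| ≤ nη, and some such matching has excess 0. Hence a minimizer of either expression has ex° ≤ 2nη. No truncated term occurs in its excess, so ex° = ex for it. Thus the two minima differ by a known quantity. This gives the marginals for w+r. Now apply Lemma 1. QED.

An η-structure divides a critical graph into *pieces*, one for each heavy blossom B and one for the whole vertex set B. To form the piece of B, take the subgraph induced by B, delete the dead edges, and shrink the maximal heavy blossoms strictly inside B. The standard matchings show that each piece is critical.

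**Lemma 3** (splitting)**:** The marginals can be computed by finding the marginals of each piece once, for suitable costs. The additional time is Õ(m).

*Proof:* Call a matching within B *regular* if it has no dead edge and has (|A|−1)/2 edges in each heavy blossom A ⊆ B. A matching that attains μ(v) costs at most Λ−Y(v)+nη under w̃. By (1) its excess is at most nη, so it is regular.

Let μ_B(u) be the least cost, under w, of a regular perfect matching of B−u. For a single vertex B it is 0. Process the pieces from the inside out. In the piece of B, give an edge uv joining vertices A ∋ u and A′ ∋ v the cost

w(uv) + μ_A(u) + μ_{A′}(v).

For u ∈ A, μ_B(u) is then μ_A(u) plus the marginal of A in the piece. A set-merging structure with additive offsets maintains these values. The outermost piece gives μ. QED.

**4. The Algorithm.** This section describes the data carried through the recursion and gives the two main procedures.

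For a graph H with a perfect matching, let H⁺ be H plus a new vertex, joined to every vertex at cost 0. Then H⁺ is critical. It suffices to find the marginals of H⁺ for the input graph H, since Lemma 1 then yields an optimum perfect matching.

*Definition 3:* An *instance* is a critical graph with costs and a distinguished vertex, the *apex*. Every other vertex v has a set of *tokens* and an integer *length* λ(v). Its *size* is its number of tokens. Every edge not incident to the apex has a *capacity* κ(e).

A vertex is *oversize* if its size exceeds h. The tokens of an instance are those of its vertices that are not oversize. The instance is *large* if it has at least n/h tokens, and *small* otherwise.

The apex of H⁺ is the new vertex. Initially each input vertex has one token and length 2L, and each input edge has capacity 1/m.

Pieces inherit these data. A shrunken blossom that does not contain the apex gets the union of its vertices' tokens and the sum of their lengths. Thus all sizes are odd. The apex of a piece is the vertex containing the old apex. If there is none, it is chosen by a fixed rule. Among parallel edges at an apex, only a cheapest is kept.

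Distinct large pieces have disjoint token sets. For if two pieces share a token, one lies inside a blossom of size at most h, and so is small. In particular a split produces at most h large pieces.

Both procedures below return the marginals of G.

```
procedure solve (G);
if G is small then
     start from the empty matching and search until
          the structure is complete
else begin
     trim G, leaving connected components H1,...,Hj;
     for each component H do
          if H+ is small then solve(H+) else round(H+);
     restore the vertices deleted in trimming;
     end;

procedure round (G); comment G = H+ is large;
begin
try to route paths in H; comment Section 5;
if routing fails then
     begin penalize the cut found; return solve(G); end;
estimate the vertex duals from the paths;
find an η-structure by local searches; comment Section 6;
if η = 0 then return the marginals given by (2);
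refine the structure, with b = ⌈log2 (8 n^(3L+6))⌉;
split G, calling solve on each piece;
end;
```

*Trimming.* Delete the apex, and find any perfect matching of the rest by (A). Whenever a further vertex is deleted, delete its mate as well. So every component always has a perfect matching. Begin by deleting the oversize vertices.

Let dist(u,v) be the least total length of the vertices on a path from u to v, including both ends. In each component choose a vertex u. The component is finished if dist(u,v) ≤ 2Δ for all its vertices v.

Otherwise take u′ with dist(u,u′) > 2Δ. The sets of vertices at distance less than Δ from u and from u′ are disjoint. One of them, say the one around u, holds at most half the tokens of the component. For t = 1,…,Δ let

I_t = {v : dist(u,v) < t}, X_t = {v : dist(u,v) − λ(v) < t ≤ dist(u,v)}.

Each X_t is nonempty and separates I_t from the remaining vertices. Choose t with

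|X_t| ≤ λ(I_t ∪ X_t)/h.  (3)

Delete X_t, and continue with the resulting components.

To see that t exists, let σ_t = |X₁|+…+|X_t|. Then 1 ≤ σ_t ≤ λ(I_t ∪ X_t). If (3) always failed, then σ_t > σ_{t−1}/(1−1/h) for all t, and so σ_Δ > n². But the total length is Õ(n), by Lemma 7 below applied to the rounds already performed.

Thus in every call of *round*, H is connected, its vertices have size at most h, and all are within distance 2Δ of one vertex. A vertex v has at most d·size(v) edges in H.

*Restoring.* For each component H, Lemma 1 gives a complete structure on H⁺. Make its apex the free vertex. Then discard the apex and the blossoms containing it. No matched edge or remaining cycle edge leaves these blossoms, so we obtain a structure on H with a perfect matching.

Take the union of these structures and add the deleted vertices as free vertices. By (S1), at most one search per deleted vertex makes the structure complete.

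Lemma 3 holds for every η-structure, and restoring is exact. The random choices will therefore affect only the time.

**5. Estimating Vertex Duals.** This section describes how paths are routed and how they give estimates. The aim is that no small set of vertices and edges should affect many estimates.

The *double cover* of H has nodes (v,+) and (v,−). For every edge uv and sign σ, it has an edge joining (u,σ) to (v,−σ). Let Ĥ be a connected component of it. This is the whole cover if H is not bipartite, and a copy of H otherwise.

Each node (v,σ) of Ĥ carries one *terminal* (i,σ) for each token i of v. The number N′ of terminals is even. Give each node capacity h, and each edge the capacity of the corresponding edge of H.

*Routing.* Play game (D) on the terminals. Given a bisection, compute a maximum flow in Ĥ in which each terminal of one half can send one unit and each terminal of the other half can receive one unit. All capacities are multiples of 1/m, so (C) applies.

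If the value is less than N′/2 − ν, routing *fails*. Otherwise round the flow by (C) and decompose it into simple paths, discarding cycles. Pair the terminals joined by these paths. Complete the pairing arbitrarily with at most ν *fake* pairs. The node capacities limit the paths to O(nh) edges in all. So routing takes time Õ(m√n).

*Penalizing.* If routing fails, take a minimum cut. It consists of a set X of nodes, a set F of edges, and the unit arcs of some terminals. Its *price* is γ = h|X| + κ(F). Add 1 to the length of each vertex of H that has a node in X. Double the capacity of each edge of H that has a copy in F.

We say these vertices and edges are *penalized*. Since γ < n, capacities stay below 2n. So an edge is penalized at most L times.

Two terminals are *separated* if every path between their nodes meets X ∪ F. Let S be the set of terminals that are separated from at least half of all the terminals.

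**Lemma 4:** |S| > γ + ν.

*Proof:* Suppose the cut spares the unit arcs of α sources and β sinks. Then

(N′/2−α) + (N′/2−β) + γ < N′/2 − ν,

so γ+ν < min(α,β). Each spared source is separated from each spared sink. If some spared source is not in S, its component in Ĥ−X−F holds more than half the terminals. In that case every spared sink is in S. QED.

*Estimating.* Suppose routing succeeds. Choose a terminal ρ uniformly. For each terminal x, sample the walk of (D) from ρ, conditioned on ending at x. To do so, tabulate the distribution of the walk after each step and sample backwards.

Replacing each pair crossed by its path gives the *route* to x. A fake pair leaves a gap in the route. If x cannot be reached, its route is a single fake pair.

Let a(x) be the sum of −σw(uv) over the steps (u,σ) → (v,−σ) of the route. For each vertex v choose one of its tokens i uniformly, and set

- y(v) = (a(i,+) − a(i,−))/2, if H is not bipartite;
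- y(v) = σ·a(i,σ), if H is bipartite and (v,σ) is its node in Ĥ.

The one or two routes used here are the routes of v.

**Lemma 5:** Before routing, fix a vertex set U and an edge set D of H with h|U| + κ(D) ≤ ν. Call v *spoiled* if v ∈ U, or if a route of v uses a fake pair or a copy of an element of U ∪ D. The probability that routing succeeds and the spoiled vertices have total size above ν′ is at most 1/5.

*Proof:* Call a pair *bad* if it is fake or its path meets a copy of an element of U ∪ D. Given the past, one step creates at most ν + 2h|U| + 2κ(D) ≤ 3ν bad pairs in expectation.

Suppose the pairings mix, and fix a pair in one of them. Each step of the walk preserves the uniform distribution. So, summed over all starts, the probability of crossing that pair is 1. Conditioning on the end x increases a probability by a factor of at most 2N′. Hence the expected number of terminals whose route crosses the pair is at most

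(1/N′) Σ_ρ Σ_x 2N′ · Pr[the walk from ρ crosses the pair and ends at x] = 2.

Each vertex uses a uniform token. So the expected size of the spoiled vertices outside U, counted only when routing succeeds and the pairings mix, is at most 6νT. It exceeds 60νT with probability at most 1/10. The vertices of U have total size at most ν. Finally, the probability that routing succeeds without mixing is at most 1/10. QED.

**6. Local Searches.** This section turns the estimates into an η-structure. The value of η is not prescribed. It is small when most of the estimates are accurate.

We work in H with costs c(uv) = w(uv) − y(u) − y(v). Let M* be an optimum perfect matching.

*Definition 4:* A *guarantee* is a vertex set Z of total size at most ν′, together with a number Γ ≥ 0, having the following property. Every multiset J of at most n edges of H that meets each vertex of Z exactly once satisfies c(J) ≥ c(M*) − Γ.

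The algorithm does not know a guarantee. It maintains a structure for costs c̃, and a bound η on all differences |c̃(e)−c(e)|.

Twice we *choose a threshold* θ from a sorted list that begins with 0 and whose last entry passes a given test. This means using binary search to find an entry that passes, and that is either first or preceded by one that fails. Each test is constant between consecutive entries. So if the test passes for all real θ ≥ t, the chosen threshold is at most t.

*Start.* For a given θ, use (B), with sizes as weights, to find a vertex cover C of the edges with c < −θ. Then find a maximum cardinality matching among the edges that avoid C and have |c| ≤ θ. The test passes if size(C) ≤ 2ν′ and at most 6ν′ vertices of H are free.

Choose θ from 0 and the numbers |c(e)|. Put c̃(e) = 0 if |c(e)| ≤ θ, and c̃(e) = c(e) otherwise. Put η = θ. Let z be sufficiently negative on C and 0 elsewhere. With the matching just found, this is a structure.

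*Paying for vertices.* Each token can be *spent* once. The tokens of C are spent at the start. A vertex is *fresh* if it has an unspent token. We maintain that a fresh vertex has z = 0 and lies in no proper blossom.

To *pay* for a fresh vertex, spend its remaining tokens one by one, tossing a coin for each. The payment is *interrupted* at the first head.

Now repeat the following two steps until the matching is perfect. Let k be the number of free vertices when an iteration begins. In that iteration a coin shows heads with probability q = k/(40Lν′).

*Park.* Consider the k free vertices in turn. Search from each one that has remained free, paying for every fresh vertex just before it enters the tree. If a payment is interrupted, stop the search and leave one vertex free, as follows.

(i) Suppose the fresh vertex v is the root, or is about to become outer in a grow step. Complete that step and leave v free.

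(ii) Suppose v is about to become inner through a tight edge uv, where u is outer. Leave u free.

The vertex left free is *parked*, and v is its *witness*. In case (i) the parked vertex has Y = 0. In case (ii) it has Y(u) = c̃(uv). By (S2) these values do not change during this step while the vertex remains free. At the end of the step every free vertex is parked.

*Rematch.* For a given θ, shrink the maximal proper blossoms with z > θ, and keep only the edges of slack at most θ. The test passes if a maximum cardinality matching of this graph leaves at most k/2 of its vertices free.

Choose θ from 0, the slacks, and the duals of proper blossoms. The last entry passes, because H has a perfect matching. Adopt the matching found, with standard matchings inside the shrunken blossoms. Discard all proper blossoms not contained in a shrunken one. Each of these has z ≤ θ, so each matched edge now has slack at most nθ. Lower its cost c̃ to make it tight, and add nθ to η.

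At the end, add y to the duals of the single vertices. This gives a structure on H for costs within η of w. Adding the apex and doing one search gives an η-structure on H⁺.

**Lemma 6:** The local searches always produce an η-structure, in expected time Õ(m√n + dν²). If (Z,Γ) is a guarantee, then η ≤ 2n^{3L}Γ with probability at least 9/10.

*Proof:* Each iteration halves k, so there are at most L iterations. A search sees at most one head. So an iteration spends at most k/q = 40Lν′ tokens in expectation.

Every vertex in a tree or a proper blossom has spent all its tokens. By (S3), a search takes time Õ(d) times the number of spent tokens. There are at most 12ν′ searches, so they take expected time Õ(dν²). The thresholds require Õ(1) applications of (A) and (B).

Now let (Z,Γ) be a guarantee, and let e be an edge with no end in Z. Taking J = M*+e shows c(e) ≥ −Γ. If e ∈ M*, taking J = M*−e shows c(e) ≤ Γ.

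So for θ ≥ Γ, the set Z covers the edges with c < −θ, and size(C) ≤ 2ν′. The edges of M* that avoid Z ∪ C leave at most 6ν′ vertices free. The starting test therefore passes, and initially η ≤ Γ.

Consider an iteration. Call a parked vertex *unsafe* if its witness is in Z. Each unsafe vertex accounts for a head on a different token of Z. So their expected number is at most qν′ = k/(40L). With probability at least 9/10, every iteration has at most k/4 unsafe vertices. Assume this holds.

Let M be the matching after the park step. The symmetric difference of M and M* contains disjoint paths that pair up the free vertices. Let P be the union of those paths whose two ends are safe, and let F be the set of their ends. Put

M′ = M ⊕ P, M″ = M* ⊕ P.

Then M′ has at most k/2 free vertices, and M″ misses exactly F.

Form J from M″ by adding the edge uv for each u ∈ F that was parked in case (ii), with witness v. The witnesses of F are outside Z. So J meets each vertex of Z exactly once. It has at most n edges, and c̃(J) = c̃(M″) + Y(F).

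Apply (1) to M and M′. Since c̃(M′) − c̃(M) = c̃(M*) − c̃(M″),

ex(M′) = c̃(M′) − c̃(M) − Y(F) = c̃(M*) − c̃(J) ≤ Γ + 2nη.

Let θ ≥ Γ+2nη. Every edge of M′ has slack at most θ. Every proper blossom with z > θ has exactly one vertex that M′ does not match inside it. So M′ gives a matching of the shrunken graph with at most k/2 free vertices, and the test passes.

Thus η increases by at most n(Γ+2nη). This multiplies η+Γ by at most n³. The stated bound follows. QED.

**7. Numerical Accuracy.** This section shows that a round probably reaches an accuracy at which the instance changes substantially.

Consider an η-structure on H⁺. Its *main piece* is a piece with the most tokens, ties being broken by a fixed rule. Let Q be the set of vertices of H that appear unshrunken in the main piece.

*Definition 5:* The *yield* of the η-structure is h|V(H)−Q| plus the total capacity of the dead edges of H. A round is *productive* if it penalizes a cut, or ends with η = 0, or splits by a structure whose yield exceeds ν.

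**Theorem 2:** Whatever the earlier history, a round is productive with probability at least 7/10.

*Proof:* Fix any η₀-structure on H⁺ with η₀ > 0 and yield at most ν. We first prove:

(∗) With probability at least 7/10, either routing fails or the local searches give η ≤ 2n^{3L+6}η₀.

Let Q be as above for this structure, and let w₀ be its costs. Let p(v) be the dual of the single vertex v, and put c₀(uv) = w(uv) − p(u) − p(v). For each edge e = uv,

w₀(e) − p(u) − p(v) = s(e) + Σ_{B proper, e∈δ(B)} z(B).  (4)

Every heavy blossom either contains Q or is disjoint from it. The proper blossoms that are not heavy have total dual at most n²η₀/2. Hence

|c₀(e)| ≤ 2n²η₀, if e has both ends in Q and is not dead.  (5)

Let J be a multiset of at most n edges of H that meets each vertex of V(H)−Q exactly once. Let B be a heavy blossom not containing the apex. Both B and V(H)−B are odd, and one of them avoids Q. So J contains an edge of δ(B).

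The structure's own perfect matching of H is tight. It crosses each blossom not containing the apex once, and crosses no other blossom. Summing (4) over J and over this matching gives

c₀(J) ≥ c₀(M*) − 2n²η₀.  (6)

Apply Lemma 5 with U = V(H)−Q and D the dead edges of H. Suppose routing succeeds and the set Z of spoiled vertices has size at most ν′.

A route of an unspoiled vertex has at most 2nT ≤ n² edges, all satisfying (5). Let it start at node (r,τ) and end at a terminal x on node (v,σ). The sum defining a(x) telescopes, and

|a(x) − σp(v) + τp(r)| ≤ 2n⁴η₀.

If H is not bipartite, it follows that |y(v)−p(v)| ≤ 2n⁴η₀ for every v ∉ Z. If H is bipartite, the same holds with p(v) replaced by p(v) − σ_v τp(r), where σ_v is the sign of v in Ĥ. This replacement does not change c₀, so we may make it.

Now let J have at most n edges and meet each vertex of Z exactly once. Then (6) applies. For the costs c of Section 6,

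c(J) − c(M*) = c₀(J) − c₀(M*) − Σ_{v∉Z} (y(v)−p(v))(deg_J(v)−1).

The numbers |deg_J(v)−1| sum to at most 3n. So the right side is at least −2n²η₀ − 6n⁵η₀ ≥ −n⁶η₀. Thus (Z, n⁶η₀) is a guarantee. It is determined before any coin of Section 6 is tossed. Lemmas 5 and 6 now give (∗).

If no η₀-structure with η₀ > 0 has yield at most ν, the round is certainly productive. Otherwise let η* be the infimum of η₀ over all such structures.

Suppose η* > 0. Apply (∗) to a structure with η₀ ≤ 2η*. In the event of (∗), a round that reaches the split does so with accuracy

η/2^b ≤ η₀/4 < η*.

By the definition of η*, its yield exceeds ν.

Suppose η* = 0. Let η₀ tend to 0 in (∗). The events decrease to the event that routing fails or η = 0. So that event has probability at least 7/10. QED.

**8. Efficiency.** This section bounds the penalties, the rounds and the deleted vertices, and then proves Theorem 1.

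**Lemma 7:** Over all rounds that penalize a cut, the sets S have total cardinality Õ(nh). Consequently there are Õ(nh/ν) such rounds. The capacity ever created is Õ(nh), and the length ever created is Õ(n).

*Proof:* We first relate lengths to past penalties. Suppose a blossom B of size at most h, not containing the apex, is shrunk to a vertex. The graph on B is connected and not bipartite. So it has a connected, nonbipartite spanning subgraph with |B| edges. The *skeleton* of the new vertex consists of this subgraph and the skeletons of its vertices.

Since |B| ≤ 3(|B|−1)/2, the skeleton of v has at most 3(size(v)−1)/2 edges. Each was penalized at most L times. Also, λ(v) equals 2L·size(v) plus the number of penalties on v and the vertices of its skeleton. So v and its skeleton have received at most λ(v) − L penalties in all.

Fix a token. The rounds containing it form a chain, in which each graph H arises from the preceding one by deletions and by shrinkings of the above kind. Once H is bipartite it stays bipartite.

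Divide the penalizing rounds of the chain into O(log n) consecutive groups. Within a group, the graphs are all bipartite or all nonbipartite, and the number of tokens stays at least 5/6 of its first value. In a bipartite group we identify terminals with tokens.

Let x be a terminal of our token, and suppose x ∈ S in j rounds of one group. Let H′ be the last graph of the group. In each of these rounds x is separated from at least half the terminals. At most a sixth of the terminals are missing from H′. So x is separated from at least a third of the terminals of H′. Hence some terminal x′ of H′ is separated from x in at least j/3 rounds.

The graph H′ has a tree of shortest paths, each of length at most 2Δ. Take the tree paths to the vertices of x and x′. If H′ is not bipartite, also take an edge that closes an odd cycle with the tree, and the tree paths to its ends. This gives a connected subgraph R of total length at most 8Δ, with no more edges than vertices. So R and its skeletons received at most 8Δ penalties before the last round of the group.

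Go back to any round of the group, expanding vertices of R into their skeleton subgraphs as necessary. The result is a connected subgraph of that round's H, containing the vertices of x and x′. In a nonbipartite group it is nonbipartite, so its double cover is connected. In either kind of group it gives a path between x and x′ in Ĥ. So a round that separates them penalizes an element of R or of a skeleton.

Thus j ≤ 3(8Δ+1). Summing over groups and terminals gives Σ|S| = Õ(nh).

By Lemma 4, each penalizing round has |S| > ν. It adds at most γ < |S| to the capacities and at most γ/h to the lengths. The initial totals are 1 and 2Ln. QED.

We also need to count the vertices created by shrinking. Call the number of vertices of an instance, minus one, its *order*. Splitting divides the order exactly among the pieces, and each piece has order at least 2. Trimming does not increase the total order. So there are at most n/2 shrinkings in all, and the small instances have total order at most n.

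**Lemma 8:** The expected number of rounds is Õ(nh/ν).

*Proof:* By Theorem 2 it suffices to prove this bound for the productive rounds. Lemma 7 covers those that penalize. Those that end with η = 0 have disjoint sets of at least n/h tokens, so there are at most h of them.

It remains to show that the yields of all splits total Õ(nh). A dead edge occurs in no later instance. So by Lemma 7, dead edges contribute Õ(nh).

A vertex of V(H)−Q appears unshrunken in a piece other than the main one. If that piece is small, the vertex takes part in no further round. If it is large, it has at most half the tokens of H, since large pieces have disjoint tokens. So each of the O(n) vertices ever created contributes h to a yield O(log n) times. QED.

**Lemma 9:** Apart from apexes, trimming deletes Õ(n/h) vertices in expectation.

*Proof:* Mates at most double the count, so we ignore them.

Assign each unit of length, when it is created, to a token of its vertex. When a set X_t is deleted, charge 1/h to each unit of length in I_t ∪ X_t. By (3) this pays for X_t.

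The tokens of X_t never again belong to a large instance. The tokens of I_t are left in components with at most half as many tokens as before. So each unit is charged O(log n) times. By Lemma 7 the charges total Õ(n/h).

Next consider an oversize vertex of a large piece, formed from a heavy blossom B. Suppose no large piece lies within B. Then its more than h tokens never again belong to a large instance. Such blossoms have disjoint tokens, so there are at most n/h of them in all.

Otherwise, an outermost large piece within B determines B. So this case occurs at most h times in a round. By Lemma 8 the expected total is Õ(nh²/ν) = Õ(√n). QED.

*Proof of Theorem 1:* Correctness was shown in Section 4. We add up the time.

A small instance has fewer than n/h tokens and at most n/h oversize vertices. So it needs O(n/h) searches. An input edge belongs to at most one small instance. The artificial edges of an instance are incident to its apex, so they number at most its order. The small instances therefore have O(m) edges in all, and take time Õ(mn/h).

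Each deletion in trimming accounts for O(1) shortest path computations and one search in restoring. By Lemma 9 these take expected time Õ(mn/h).

The other work in a call of *solve* on a large instance consists of (A), Lemma 1, one shortest path computation per component, and the search for the apex. The instances produced by one round have O(m) edges in all. So this work adds Õ(m√n) to that round. The first call takes the same time.

By Section 5 and Lemmas 2, 3 and 6, a round itself takes expected time Õ(m√n + dν²), whatever the earlier history. By Lemma 8 the total expected time is

Õ( mn/h + (nh/ν)(m√n + dν²) ).

Since d = O(m/n), we have dν² = O(m√n). Both terms are then Õ(mn^{7/8}).

Costs and duals are only added, subtracted, halved and compared. We can run Edmonds' algorithm alongside, and stop when either finishes. This makes the number of operations polynomial in the worst case. Every real number computed is then a linear combination of the input weights, with dyadic coefficients of polynomial length. So for rational input the algorithm is strongly polynomial. QED.

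**9. Conclusion.** The expected bound Õ(mn^{7/8}) carries over to problems that reduce to matching with O(n) vertices and O(m) edges. We give two examples, for graphs without isolated vertices.

The first is the edge cover problem mentioned in [10], with nonnegative real weights. Let b(v) be the least weight of an edge at v. Find a maximum weight matching for the weights b(u)+b(v)−w(uv), and add a cheapest edge at each free vertex. This well-known reduction gives a minimum weight cover.

The second is to find a shortest simple path from s to t in an undirected graph with real weights and no negative cycle. Make two copies of each vertex other than s and t, joined at cost 0. Represent a nonnegative edge uv by joining all copies of u to all copies of v, at cost w(uv). Represent a negative edge uv by two new vertices joined at cost 0. Join the first to the copies of u at cost w(uv), and the second to the copies of v at cost 0. The negative edges form a forest, so there are O(n) vertices.

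A perfect matching then describes a path from s to t, together with cycles and doubled nonnegative edges. Conversely, every such path gives a perfect matching of the same cost. So an optimum matching gives a shortest path.

The algorithm has not been programmed, and its logarithmic factors are large. We have not obtained a deterministic version, nor the bound Õ(m√n) that scaling achieves for small integer weights.
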